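# A Short Proof of Near Delay Optimality in Queueing Systems with Replications and NBU Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel computing systems split jobs into tasks, and replicate tasks to protect against slow servers. Sun, Koksal, and Shroff proved that the policy Fewest Unassigned Tasks first with Low-Priority Replication (FUT-LPR) is near delay-optimal when service times are independent, identically distributed on each server, and New-Better-than-Used (NBU). That is, in every symmetric increasing delay metric, the times at which FUT-LPR starts the last tasks of the jobs are stochastically no worse than the job completion times of any causal, non-preemptive policy. We give a short, self-contained proof of this theorem for arbitrary arrival times, job sizes, and cancellation overheads, with heterogeneous servers. As in the original algorithm and proof, FUT-LPR may cancel a copy only if the overhead is at most the remaining service time in the hazard rate order. The proof consists of one explicit coupling and one counting argument.

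**Index Terms.** Queueing systems, replications, near delay optimality, NBU distributions, coupling, interchange argument.

## I. Introduction

A job that is split over many servers is finished only when its slowest task is finished. Running several copies of a task can shorten this wait, but the extra copies occupy servers that other tasks need. A scheduler must therefore decide both which job to serve and whether to replicate.

Sun, Koksal, and Shroff [1] showed that a simple rule is nearly optimal for NBU service times: serve the job with the fewest unassigned tasks, and replicate only when no task is waiting. Let $V_i$ be the time at which this rule starts the last task of job $i$. Let $C_i$ be the completion time of job $i$ under any causal, non-preemptive policy. Their main theorem [1, Theorem 1] states that $f(\mathbf V)\le_{\rm st}f(\mathbf C)$ for every symmetric increasing $f$. This paper gives a simpler proof of that theorem.

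### A. Difficulty of the Comparison

The two policies serve different jobs and leave servers idle at different times. The proof in [1] handles this by maintaining $n$ inequalities between partial sums of sorted state vectors. It inducts over arrivals, and at each arrival it modifies the sample path of the competing policy to account for tasks in progress.

The service times must also be coupled. Either policy can cancel a copy, so a single service in one system may have to be compared with several services in the other. The proof in [1] couples the tasks one at a time, with three cases for the state of a server. It assembles these couplings by appealing to the proof of [12, Theorem 6.B.3]. Altogether, it passes through Propositions 2, 6, and 10 and Lemmas 1, 6, 7, and 13 of [1].

### B. Summary of Main Results

We replace this chain by two statements, both proved from the definitions.

- **A counting argument (Proposition 1).** Fix a time $t$ and mark the jobs that the competitor completes by $t$. Whenever FUT passes over a marked job in favor of an unmarked one, it takes the mark along. We follow one integer, the number of marked unassigned tasks, over one time interval. No state vectors are sorted and no sample path is modified.
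- **A coupling (Lemma 1).** Each service is driven by an exponential budget. Whenever the competitor begins a copy, the same server of FUT-LPR, if busy, is given the same budget. One inequality shows that this server uses up the budget first, whether it is serving or cancelling.

These yield [1, Theorem 1], restated below as Theorem 1. The cancellation rule is the one in the algorithm and proof of [1]; Remark 1 explains why this needs saying. The same two statements also give the due-date results of [1] for NBU service times (Theorem 2). The part on Schur convex metrics assumes finitely many jobs and a policy that follows both priority rules. We do not revisit the results of [1] on full replication or on distributed systems.

### C. Organization of the Paper

Section II discusses earlier work, and Section III sets up the model. The theorems are stated in Section IV, and Section V concludes. Appendix A contains the whole proof of Theorem 1. Appendix B proves Theorem 2, and Appendix C gives an example about the cancellation rule.

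## II. Related Work

### A. Scheduling with Replications

Replication of single-task jobs with NBU or New-Worse-than-Used service times is studied in [4]–[6]. For batch jobs, the only proof of Theorem 1 that we know is the one in [1]. The same method treats systems without replications in [2], and it is adapted to the age of information in [3].

We take from [1] the idea of comparing start times with completion times. We also take the idea that each service completed by the competitor should contain a start of FUT-LPR on the same server, provided FUT-LPR has tasks waiting. Condition (5) below is a counting version of the weak work-efficiency ordering of [1].

### B. Proof Techniques

Schrage [7] proved the optimality of Shortest Remaining Processing Time (SRPT) scheduling by an interchange argument. Smith [8] proved it with sorted partial sums, and [1] builds on Smith's approach. Proposition 1 is in essence the optimality of SRPT on a machine that does one unit of work at each task start, and the marks are a form of interchange. Bounding the demand of a last busy interval is standard in deadline scheduling; see, e.g., [9].

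Generating lifetimes from unit exponentials and cumulative hazards is the total hazard construction of Norros [10] and of Shaked and Shanthikumar [11]. Redrawing a residual lifetime is also a familiar coupling device. Our contribution is the rule for sharing budgets and its combination with the marks.

## III. Model and Formulation

We use the centralized model of [1].

### A. Notations and Definitions

"Increasing" is meant in the weak sense. For a finite or infinite vector $\mathbf x$, let
$$x_{(i)}=\inf\{t:\text{at least } i \text{ components of }\mathbf x\text{ are at most }t\},$$
and let $\mathbf x_\uparrow=(x_{(1)},x_{(2)},\dots)$. A function $f$ is *symmetric* if $f(\mathbf x)=f(\mathbf x_\uparrow)$.

We write $X\le_{\rm st}Y$ if $\Pr[X>t]\le\Pr[Y>t]$ for all $t$. The hazard rate order $X\le_{\rm hr}Y$ means that
$$\Pr[X>t+s\mid X>t]\le\Pr[Y>t+s\mid Y>t]$$
for all $s\ge0$ and all real $t$ with $\Pr[X>t]>0$. For nonnegative variables, taking $t<0$ shows that it implies $X\le_{\rm st}Y$.

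**Definition 1.** A nonnegative random variable $X$ is **NBU** if
$$\Pr[X>x+s]\le\Pr[X>x]\,\Pr[X>s]\qquad\text{for all }x,s\ge0.\tag{1}$$
Atoms and bounded supports are allowed.

### B. System Model

There are $m$ servers and $n\le\infty$ jobs. Job $i$ arrives at time $a_i$, consists of $k_i\ge1$ tasks, and is due at time $d_i$, where $0=a_1\le a_2\le\cdots$. The job parameters $\mathcal I=\{n,(a_i,k_i,d_i)_{i=1}^n\}$ are arbitrary.

A free server may begin a **copy** of any task that has arrived and is not yet complete. On server $l$, the copy needs a service time distributed as $X_l$. A task is complete when one of its copies finishes, and its other copies then become **redundant**. Cancelling a copy occupies server $l$ for a further time distributed as $O_l\ge0$. All service times and cancellation overheads are independent of one another and of $\mathcal I$.

A server is **busy** while it serves or cancels a copy, and it is **released** when it becomes free. A task **starts** when its first copy begins. Between its arrival and its start, the task is **unassigned**. A job is **waiting** if it has an unassigned task.

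### C. Scheduling Policies

Let $\Pi$ be the set of causal, non-preemptive policies. Such a policy decides when to begin and cancel copies. It may use the past of its own run and all of $\mathcal I$, including future arrivals. A busy server takes no other work until it is released. Randomized policies are covered by conditioning on their random seeds.

At each instant, arrivals and completions are registered before decisions are made. The state "at time $t$" is the state after everything that happens at $t$. So that its run is defined for all time, a policy is understood to make only finitely many decisions in bounded time, almost surely.[^1]

[^1]: This is automatic if only redundant copies are cancelled. Each task then has at most $m$ copies, one of which runs to its end. For small $\varepsilon>0$, the law of large numbers leaves less than a fraction $1/(2m)$ of the service times below $\varepsilon$. So infinitely many copies would include infinitely many full services of length at least $\varepsilon$.

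**Definition 2.** A policy follows **Fewest Unassigned Tasks first (FUT)** if every task it starts belongs to a waiting job with the fewest unassigned tasks. It follows **Earliest Due Date first (EDD)** if every task it starts belongs to a waiting job with the earliest due time. Ties may be broken arbitrarily.

**Definition 3.** A policy follows **Low-Priority Replication (LPR)** if the following hold.

1. While there are unassigned tasks, no server is left free, and every copy that is begun is the first copy of its task.
2. Only redundant copies are cancelled. A copy that has been served for time $\alpha$ on server $l$ may be cancelled only if
$$O_l\le_{\rm hr}[X_l-\alpha\mid X_l>\alpha].\tag{2}$$

When no task is unassigned, replication is unrestricted.

**Remark 1.** Rule (2) is the cancellation rule used in Algorithm 1 and in the proof of Lemma 1 of [1]. The wording of [1, Definition 4] would also permit cancellation when the two sides of (2) are incomparable. Under that reading the theorem is false, as Appendix C shows.

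### D. Delay Metrics

Under policy $\pi$, let $V_i(\pi)$ be the time at which the last task of job $i$ starts, and let $C_i(\pi)$ be the time at which job $i$ is complete. A delay metric is an increasing function $f$ of such a vector of times. The times are taken to be finite wherever $f$ requires it.

The class $\mathcal D_{\rm sym}$ consists of the symmetric increasing functions. For finite $n$, it contains the average delay $\frac1n\sum_i(C_i-a_i)$.

The maximum lateness is $L_{\max}(\mathbf C)=\sup_i(C_i-d_i)$. For finite $n$, the class $\mathcal D_{\text{Sch-1}}$ consists of those $f$ for which $\mathbf x\mapsto f(\mathbf x+\mathbf d)$ is increasing and Schur convex on $\mathbb R^n$.

## IV. Replications in Centralized Queueing Systems

### A. Average Delay and Related Delay Metrics

**Theorem 1** ([1, Theorem 1]). *In the model of Section III, let $X_1,\dots,X_m$ be NBU and let the overheads $O_l\ge0$ have arbitrary distributions. Let $P\in\Pi$ follow FUT and LPR. For every $\pi\in\Pi$ and every $\mathcal I$, the runs of $P$ and $\pi$ can be coupled so that $\mathbf V_\uparrow(P)\le\mathbf C_\uparrow(\pi)$ almost surely. Consequently, for all $f\in\mathcal D_{\rm sym}$,*
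$$[f(\mathbf V(P))\mid\mathcal I]\le_{\rm st}[f(\mathbf C(\pi))\mid\mathcal I].\tag{3}$$

*Proof.* See Appendix A. ∎

The additive bound on mean average delay in [1, Theorem 2] is deduced there from (3) and a separate estimate of $\mathbb E[C_i(P)-V_i(P)]$. That deduction applies unchanged.

### B. Maximum Lateness and Related Delay Metrics

**Theorem 2** (cf. [1, Theorems 5 and 6]). *Keep the assumptions of Theorem 1 on the service times and overheads, and let $P\in\Pi$ follow EDD and LPR. For every $\pi\in\Pi$ and every $\mathcal I$,*
$$[L_{\max}(\mathbf V(P))\mid\mathcal I]\le_{\rm st}[L_{\max}(\mathbf C(\pi))\mid\mathcal I].\tag{4}$$
*If $n$ is finite and $P$ also follows FUT, then (3) holds for all $f\in\mathcal D_{\rm sym}\cup\mathcal D_{\text{Sch-1}}$.*

*Proof.* See Appendix B. ∎

An EDD policy also follows FUT if all $k_i=1$. The same is true if both $d_i$ and $k_i$ increase with $i$ and ties go to the smallest index. Setting $d_i=a_i$ gives the corresponding statements for First-Come, First-Served scheduling and maximum delay.

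## V. Conclusion

The near delay optimality of FUT-LPR under NBU service times rests on two facts. First, a busy server of an LPR policy accumulates at least as much hazard as the same server would on a new copy. So while LPR has tasks waiting, its starts keep pace with the services of any competitor. Second, FUT turns these starts into as many fully assigned jobs as possible. The first fact involves no priority rule and the second involves no probability, so either may be useful in other models.

## Appendix A: Sample-path Method

Fix $\mathcal I$ and two policies $P,\pi\in\Pi$. Let $N(r,t)$ be the number of tasks that $P$ starts during $(r,t]$. The two steps of the proof are linked by the following condition on a pair of runs:
$$N(r,t)\ \ge\sum_{i:\ a_i\ge r,\ C_i(\pi)\le t}k_i\qquad\text{whenever $P$ has unassigned tasks throughout }[r,t].\tag{5}$$

### A. Step 1: Counting Argument

**Proposition 1.** *If (5) holds and $P$ follows FUT, then for every $t\ge0$,*
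$$|\{i:V_i(P)\le t\}|\ \ge\ |\{i:C_i(\pi)\le t\}|.$$

*Proof.* Fix $t$ and put a mark on each of the finitely many jobs with $C_i(\pi)\le t$. Replay $P$ up to time $t$. Whenever $P$ is about to start a task of an unmarked job $j$ while some marked job is waiting, move the mark of one such job to $j$. Let $W$ be the total number of unassigned tasks of marked jobs.

By FUT, moving a mark does not increase $W$. Hence every start made while $W>0$ lowers $W$ by at least one. Marks move only between jobs that have arrived. Hence $W$ rises only when an initially marked job $i$ arrives, and then it rises by $k_i$.

Suppose that $W(t)>0$. Since $W$ is a right-continuous step function that vanishes before time $0$, there is $r\le t$ with $W(r^-)=0$ and $W>0$ on $[r,t]$. Every start in $(r,t]$ is made while $W>0$, because arrivals precede decisions at each instant. By (5),
$$W(t)\ \le\sum_{i:\ a_i\ge r,\ C_i(\pi)\le t}k_i\ -\ N(r,t)\ \le\ 0,$$
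a contradiction.

So at time $t$, every marked job has arrived and has no unassigned task. That is, it satisfies $V_i(P)\le t$. The number of marked jobs never changed, which proves the claim. ∎

### B. Step 2: Coupling Argument

**Lemma 1.** *If the service times are NBU and $P$ follows LPR, then the runs of $P$ and $\pi$ can be coupled so that (5) holds almost surely.*

*Proof.* **Construction.** For $x\ge0$, let
$$H_l(x)=-\ln\Pr[X_l>x],\qquad G_l(x)=-\ln\Pr[O_l>x].$$
These functions are increasing and right-continuous, with values in $[0,\infty]$. If some $X_l$ is identically zero, then $P$ leaves no task unassigned and (5) is vacuous. Otherwise, (1) with $x=s=0$ gives $H_l(0)=0$.

If $E$ is a unit exponential, then $\min\{x:H_l(x)\ge E\}$ is distributed as $X_l$, and likewise for $G_l$ and $O_l$. So any policy can be run by the following **standard rule**. When server $l$ begins a copy, it receives a fresh unit exponential **budget**. After $x$ time units it has spent $H_l(x)$, and it is released as soon as the budget is used up. A cancellation works in the same way, with a fresh budget and with $G_l$ in place of $H_l$.

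Run both policies by this rule, with $P$ acting before $\pi$ at each instant, but make two exceptions.

- **(a)** When a server of $P$ begins a cancellation, it keeps its unspent budget instead of receiving a fresh one.
- **(b)** When $\pi$ begins a copy on server $l$ with budget $E$, and $l$ is busy in $P$, the unspent budget of $l$ in $P$ is replaced by $E$. The operation in progress in $P$ continues with its age unchanged.

Neither exception affects $\pi$, so the run of $\pi$ has the correct law.

**Condition (5) holds.** Suppose $P$ cancels a copy of age $\alpha$ on server $l$. Taking logarithms in (2) gives, for $s,y\ge0$ with $G_l(y)<\infty$,
$$G_l(s)\ge H_l(\alpha+s)-H_l(\alpha),\qquad G_l(y+s)-G_l(y)\ge H_l(\alpha+y+s)-H_l(\alpha+y).$$
Thus cancelling never slows down spending. Consider a busy server $l$ of $P$ whose copy began $x$ time units ago. Unless it is released earlier, in the next $s$ time units it spends at least
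$$H_l(x+s)-H_l(x)\ \ge\ H_l(s),$$
where the inequality is (1).

After exception (b), server $l$ has the same budget in both systems, and the copy in $\pi$ spends exactly $H_l(s)$ in its first $s$ time units. No further replacement occurs on $l$ while this copy runs. Therefore:

> **(R)** If $\pi$ begins a copy on server $l$ at a time $\tau$ when $l$ is busy in $P$, and this copy finishes at time $\nu$, then $l$ is released in $P$ during $(\tau,\nu]$.

Now let $P$ have unassigned tasks throughout $[r,t]$. Each task counted by the sum in (5) is completed by a copy that $\pi$ runs on some server $l$ over an interval $[\tau,\nu]\subseteq[r,t]$. By LPR, server $l$ is busy in $P$ at time $\tau$. By (R), it is released during $(\tau,\nu]$, and by LPR it starts an unassigned task at that moment. The intervals $(\tau,\nu]$ on any one server are disjoint, so these starts are distinct. This proves (5).

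**The run of $P$ has the correct law.** Each exception only switches between an unspent budget and a fresh one. We check that these have the same conditional law.

Divide the joint evolution into steps. A step is either a single decision or a wait until the next release or decision in either system. The amount $G_l(0)$ is spent in a wait of length zero. Let $\mathcal F_q$ record the first $q$ steps and all budgets drawn during them, except the budgets still in use by busy servers of $P$. We claim:

> **(M)** Given $\mathcal F_q$, the unspent budgets $B_l$ of the busy servers of $P$ are independent unit exponentials.

This is vacuous for $q=0$, so assume it for $q$. If the next step is a decision, then it is determined by $\mathcal F_q$ and at most installs a fresh exponential as one of the $B_l$. So (M) persists.

Suppose the next step is a wait. By (R), a copy of $\pi$ whose budget is not recorded in $\mathcal F_q$ cannot finish before the same server is released in $P$. Hence $\mathcal F_q$ determines the time $T_0\le\infty$ at which the wait would end if $P$ had no release. It also determines the amount $c_l(u)$ that busy server $l$ of $P$ would spend from now until time $u$.

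Put $T_l=\min\{u:c_l(u)\ge B_l\}$. For a set $A$ of busy servers of $P$, put $T_A=\min_{l\in A\cup\{0\}}T_l$. The wait releases exactly the servers in $A$ if and only if
$$T_l=T_A\ \text{ for }l\in A,\qquad B_l>c_l(T_A)\ \text{ for the other busy servers.}$$
On this event, the new information in $\mathcal F_{q+1}$ is $(B_l)_{l\in A}$. Given this information and $\mathcal F_q$, the thresholds $c_l(T_A)$ are constants. By memorylessness, the remainders $B_l-c_l(T_A)$ of the other busy servers are again independent unit exponentials. This proves (M).

Let $\mathcal L_q$ be the law of the decisions and releases of $P$ when the exceptions are made in the first $q$ steps only. Then $\mathcal L_0$ is the correct law. By (M), making or skipping an exception at step $q+1$ leaves the same past and the same conditional law of the unspent budgets. Hence $\mathcal L_{q+1}=\mathcal L_q$.

Finally, $\pi$ takes finitely many steps in bounded time, so every event of $P$ in the coupled run occurs within finitely many steps. Letting $q\to\infty$ shows that the coupled run of $P$ has law $\mathcal L_0$. ∎

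### C. Proof of Theorem 1

Couple the runs by Lemma 1. By Proposition 1, whenever at least $i$ components of $\mathbf C(\pi)$ are at most $t$, so are at least $i$ components of $\mathbf V(P)$. Hence $\mathbf V_\uparrow(P)\le\mathbf C_\uparrow(\pi)$ almost surely. For $f\in\mathcal D_{\rm sym}$,
$$f(\mathbf V(P))=f(\mathbf V_\uparrow(P))\le f(\mathbf C_\uparrow(\pi))=f(\mathbf C(\pi))$$
almost surely, which gives (3). ∎

## Appendix B: Proof of Theorem 2

Couple the runs by Lemma 1, and write $V_i=V_i(P)$ and $C_i=C_i(\pi)$. The proof of Proposition 1 shows that every job holding a mark at time $t$ has $V_i\le t$. Besides (5), it uses only two facts: the initially marked jobs have $C_i\le t$, and moving a mark does not increase $W$.

To prove (4), we may assume that $L=L_{\max}(\mathbf C)$ is finite. Fix a job $j$, put $t=d_j+L$, and mark the jobs with $d_i\le d_j$. These jobs satisfy $C_i\le t$. Under EDD no mark ever moves, so $V_j\le d_j+L$. This holds for every $j$, which proves (4).

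Now let $n$ be finite and let $P$ also follow FUT. Theorem 1 covers $\mathcal D_{\rm sym}$. For real $t$ and $x$, mark the jobs with $C_i\le t$ and $d_i\le t-x$. Under EDD, the marks stay within the set $\{i:d_i\le t-x\}$. Taking complements within this set gives
$$|\{i:d_i+x\le t<V_i\}|\le|\{i:d_i+x\le t<C_i\}|.$$
Integrating over $t$, we obtain
$$\sum_i(V_i-d_i-x)^+\le\sum_i(C_i-d_i-x)^+\qquad\text{for all }x.$$

The sum of the $j$ largest components of a vector $\mathbf z$ equals $\min_x\big[jx+\sum_i(z_i-x)^+\big]$. So for each $j$, this sum is no larger for $\mathbf V-\mathbf d$ than for $\mathbf C-\mathbf d$. This relation is weak majorization from below, and every increasing Schur convex function on $\mathbb R^n$ preserves it [13, Theorem 3.A.8]. Hence $f(\mathbf V)\le f(\mathbf C)$ almost surely for all $f\in\mathcal D_{\text{Sch-1}}$. ∎

## Appendix C: An Example for Remark 1

Take two servers with $X_1\equiv1$ and $X_2\equiv2$. Let $O_1=0$, and let $O_2$ be $0$ or $10$ with equal probability. Job 1 has one task and arrives at time $0$. Job 2 has six tasks and arrives at time $2$.

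Let $P$ copy the first task to both servers and cancel the copy on server 2 at time $1$. The remaining service time of that copy is the constant $1$, which is incomparable with $O_2$ in the hazard rate order. With probability $1/2$, server 2 is then blocked until time $11$. In that case the tasks of job 2 start at times $2,3,\dots,7$, so $V_2(P)=7$.

A policy without replications completes both jobs by time $6$, by giving four tasks of job 2 to server 1 and two to server 2. So (3) fails for $f(\mathbf x)=\max_ix_i$ if this cancellation is permitted.
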